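# The Second-Order Term in the Hardness of Maximizing Agreements with Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one can approximate the best agreement rate of a monomial with a list of labeled Boolean examples. Feldman proved that the factor $2-\epsilon$ is NP-hard to achieve, even if each example has only $B=\mathrm{poly}(1/\epsilon)$ zeros [9]. We determine the second-order term as a function of $B$, including its constant: the factor $2-4/B$ is NP-hard, and the factor $2-(4-o(1))/B$ is achievable in randomized polynomial time.

For every $B\ge3$ we also find the exact noise rate, $B/(2\lfloor (B+1)^2/4\rfloor)$, at which weak agnostic learning of monomials becomes NP-hard. This rate is the same whether the hypotheses are monomials and their negations, halfspaces, or functions of constantly many halfspaces. These hardness results use the recent Unique Games Theorem.

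Without that theorem, we show that unrestricted inputs of length $N$ are NP-hard to approximate within $2-N^{-1/(\log\log N)^{O(1)}}$. Earlier published bounds with a subconstant second-order term were weaker and used randomized quasi-polynomial reductions.

## 1 Introduction

An agnostic learner receives examples whose labels need not follow any rule, and has to compete with the best function in a fixed class. For monomials this leads to two optimization problems. Mon-MA asks for a monomial of maximum agreement with the examples, and Mon-MD asks for one of minimum disagreement. The version of Mon-MA without negated variables is MMon-MA. One of the two constant functions agrees with at least half of the examples, so the question for Mon-MA is how far below 2 the approximation factor can go.

Exact optimization was shown to be NP-hard by Angluin and Laird [1] and by Kearns and Li [15]. Small constant hardness factors were obtained by Ben-David *et al.* [4] and by Bshouty and Burroughs [6]. Feldman [9] then proved that the factor $2-\epsilon$ is NP-hard for every constant $\epsilon>0$.

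His theorem has two quantitative forms. The first concerns the *width* $B$ of the sample, the largest number of zeros in an example. At width $B$, MMon-MA is the constraint satisfaction problem MAX-$B$-MSAT, and his reduction gives hardness within $2-B^{-c}$ for a constant $c>0$ that depends on the parallel repetition theorem. The second form concerns the number of variables $n$ and gives $\epsilon=2^{-c\sqrt{\log n}}$. Feldman, Gopalan, Khot and Ponnuswami [10] improve this to $\epsilon=2^{-\log^{1-\lambda}n}$ for every $\lambda>0$, assuming that NP has no randomized quasi-polynomial time algorithms.

As for algorithms, threshold rounding of the natural linear program finds a monotone monomial whose error is at most $B$ times the optimum (compare [16]). This gives the factor $2-1/B$.

We close the gap between these bounds by improving both.

**Theorem 1** *For every $B\ge3$, Mon-MA and MMon-MA on samples of width $B$ are NP-hard to approximate within $2-4/B$. For every $\lambda>0$ and all sufficiently large $B$, both problems can be approximated within $2-(4-\lambda)/B$ in randomized polynomial time.*

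The hardness follows from a stronger statement. Put
$$M=\left\lfloor \frac{(B+1)^2}{4}\right\rfloor,\qquad \eta_B=\frac{B}{2M}=\begin{cases}2B/(B+1)^2&B\text{ odd},\\ 2/(B+2)&B\text{ even}.\end{cases}$$

**Theorem 2** *For all constants $B\ge3$, $k\ge1$ and $\epsilon>0$, it is NP-hard to distinguish between the following cases for a sample of width $B$.*

1. *Some monotone monomial has error at most $\eta_B+\epsilon$.*
2. *Every Boolean function of $k$ halfspaces has agreement rate within $\epsilon$ of $1/2$.*

Here the width stays fixed while the advantage $\epsilon$ tends to zero. The noise rate $\eta_B$ cannot be lowered for any $B$ unless $\mathsf{NP}=\mathsf{RP}$, by the next result.

**Theorem 3** *For all constants $B\ge3$ and $\epsilon>0$ there are constants $k$ and $\kappa>0$ and a randomized polynomial-time algorithm with the following guarantee. Given a sample of width $B$ on which the best monomial has error $\eta$, it finds*

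1. *a function of $k$ halfspaces with error at most $\eta/(2\eta_B)+\epsilon$, and*
2. *if $\eta\le\eta_B-\epsilon$, a monomial whose agreement rate differs from $1/2$ by at least $\kappa$.*

For instance, take examples with at most four zeros. At any constant noise rate below $1/3$, a monomial or a negated monomial that beats random guessing can be found efficiently. Above $1/3$, this is NP-hard even for much richer hypotheses.

We also strengthen the second form of Feldman's theorem, in both the bound and the assumption.

**Theorem 4** *There is a constant $c$ such that Mon-MA and MMon-MA are NP-hard to approximate within $2-N^{-1/(\log\log N)^c}$, where $N\ge n$ is the input length. The reduction is deterministic.*

The hardness in Theorems 1 and 2 relies on the Unique Games Theorem, conjectured by Khot [17] and proved in a 2026 preprint of OpenAI [21]. The algorithms and Theorem 4 do not depend on it.

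The value $\eta_B$ comes from the quadratic $X(B+1-X)$, where $X$ counts the variables of the monomial that are zero in an example. This quadratic vanishes at $0$ and lies between $B$ and $M$ on $\{1,\dots,B\}$. Our reduction uses distributions supported where these bounds are attained, and the algorithm of Theorem 3 uses the quadratic as its objective.

### 1.1 Related Work

Feldman, Guruswami, Raghavendra and Wu [11] extended the $2-\epsilon$ hardness to halfspace hypotheses. Ghoshal and Saket [12] extended it to functions of constantly many halfspaces. These are the closest results to Theorem 2. In both, the width grows without bound as the advantage tends to zero. We take from [11] the idea of matching moments between positive and negative examples. We handle arbitrary real weights by rounding them to quantiles, in place of the critical-index analysis of those papers.

Our reduction follows the long code framework of Khot *et al.* [18], with an invariance argument of the kind developed by Mossel [19]. The role of pairwise marginals was identified by Austrin and Mossel [3]. Austrin and Håstad [2] treated predicates without negations, and showed that a separating quadratic yields an algorithm when the pairwise condition fails. Theorems 2 and 3 apply this duality to two predicates at once.

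Raghavendra [22] proved that a semidefinite program is optimal for every constraint satisfaction problem, given the hardness of Unique Games. His theorem applies to MAX-$B$-MSAT but does not supply the value of the factor. Our algorithms use Gaussian threshold rounding, as in Karger, Motwani and Sudan [14], and projection followed by discretization, as in Raghavendra and Steurer [23].

Theorem 4 is a short application of the PCP of Dinur, Harsha and Kindler [7]. Its list argument is the one used for minimization problems by Dinur and Safra [8]. Its random zeros serve the same purpose as the small random sets in [9].

## 2 Preliminaries and Notation

We write $[m]=\{1,\dots,m\}$. For $x\in\{0,1\}^n$ let $Z(x)=\{i: x_i=0\}$. A *monomial* is a conjunction of literals, and both constants count as monotone monomials. For $I\subseteq[n]$, the monomial $t_I=\bigwedge_{i\in I}x_i$ equals 1 exactly when $I\cap Z(x)=\emptyset$.

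Every halfspace can be written as the condition $\sum_{i\in Z(x)}w(i)\ge\theta$ with real $w(i)$ and $\theta$. Monomials and their negations are halfspaces.

### 2.1 The Problem

A *sample* $S$ is a list of examples $(x,b)\in\{0,1\}^n\times\{0,1\}$. Repetitions are allowed, as in the set-system formulation of [9]. An example is *positive* if $b=1$ and *negative* otherwise. The agreement rate $\mathtt{AgreeR}(h,S)$ is the fraction of examples with $h(x)=b$, and the *error* of $h$ is $1-\mathtt{AgreeR}(h,S)$.

**Definition 5** *A sample has* width $B$ *if $|Z(x)|\le B$ for all of its examples. An $\alpha$-approximation for Mon-MA is a monomial $h$ with $\alpha\cdot\mathtt{AgreeR}(h,S)\ge\mathtt{AgreeR}(t,S)$ for every monomial $t$. For MMon-MA both $h$ and $t$ are monotone.*

If $y$ is the indicator vector of $I$, then $t_I$ agrees with $(x,b)$ exactly when $\bigvee_{i\in Z(x)}y_i=1-b$. This is the correspondence with MAX-$B$-MSAT.

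**Remark 6** *At constant width, an algorithm with error at most $\alpha\eta+\epsilon$, where $\alpha\ge1$ and $\eta$ is the least error of any $t_I$, gives the same guarantee against all monomials.*

Indeed, let $t=t_I\wedge m_J$ be optimal, where $m_J=\bigwedge_{j\in J}\bar x_j$. Either $t$ is 0 on the whole sample, or $J\subseteq Z(x)$ for some example, which leaves at most $2^B|S|$ choices of $J$. For each choice, run the algorithm on the examples with $m_J(x)=1$ and conjoin its output with $m_J$. For the correct $J$, the result coincides with $t$ on all other examples. Return the best of these hypotheses and the two constants.

We will use the following partition twice.

**Lemma 7** *For a finitely supported real random variable $W$ and an integer $L\ge1$, there is a partition of $\mathbb R$ into at most $2L+1$ intervals, called* cells*, each of which is a single point or has probability at most $1/L$.*

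**Proof:** Let $t_l=\min\{t:\Pr[W\le t]\ge l/L\}$ for $l\in[L]$. Take these points and the open intervals that make up their complement. The bound follows from $\Pr[W<t_l]\le l/L\le\Pr[W\le t_l]$. □

### 2.2 Noise and Influences

Fix $p\in(0,1/2]$ and $\gamma\in(0,1)$, and put $\rho=\sqrt{1-\gamma}$. Norms on $\{0,1\}^R$ refer to the *$p$-biased* measure, whose bits are independent with mean $p$.

Let $T_\sigma f(y)$ be the expectation of $f$ after each bit of $y$ is independently resampled with probability $1-\sigma$. Then $T_{1-\gamma}=T_\rho T_\rho$. Let $\mathbf E_s$ average over coordinate $s$, and put $\Delta_sf=f-\mathbf E_sf$. These operators commute. We use the noisy influences
$$\mathrm{Inf}_s(f)=\|\Delta_sT_\rho f\|_2^2.$$

The function $\sqrt{\mathrm{Inf}_s}$ is a seminorm bounded by $\|f\|_2$, so $\mathrm{Inf}_s$ is convex. For $f$ with values in $[0,1]$, the Fourier expansion gives
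$$\sum_s\mathrm{Inf}_s(f)=\sum_{A\subseteq[R]}|A|(1-\gamma)^{|A|}\hat f(A)^2\le1/\gamma.\tag{1}$$

The general hypercontractivity theorem [20, Chapter 10] states that
$$\|T_\rho f\|_q\le\|f\|_2\quad\text{and}\quad\|T_\rho f\|_2\le\|f\|_{q/(q-1)}\tag{2}$$
whenever $q>2$ and $\rho\le p^{1/2-1/q}/\sqrt{q-1}$. We fix such a $q\in(2,3]$. It depends only on $p$ and $\gamma$.

## 3 Hardness of Approximating Mon-MA

Sections 3.1–3.4 prove Theorem 2. Section 3.5 proves Theorem 4 and can be read independently.

### 3.1 Unique Games

A *unique game* consists of a bipartite graph $(U,V,E)$, a label set $[R]$, and a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We write $v(e)$ for the endpoint of $e$ in $V$.

**Theorem 8 (Unique Games Theorem [21])** *For every $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games on $[R]$ of value at least $1-\delta$ from those of value at most $\delta$.*

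A random labeling shows that a game of value at most $\delta$ has $R\ge1/\delta$.

### 3.2 Balanced Pairs

Two distributions $\mu_0,\mu_1$ on $\{0,1\}^B$ form a *balanced pair with bias $p$* if every bit has mean $p$ under both, and they have the same marginal on every two coordinates.

Let $\mathbf E^b$ denote expectation over a $B\times R$ matrix whose columns are drawn independently from $\mu_b$. Call its rows $y_1,\dots,y_B$. Functions of the rows with small influences cannot detect $b$.

**Lemma 9** *Let $f_1,\dots,f_B:\{0,1\}^R\to[0,1]$ have all influences at most $\tau$, and put $F_i=T_{1-\gamma}f_i$. Then*
$$\Big|\mathbf E^1\prod_iF_i(y_i)-\mathbf E^0\prod_iF_i(y_i)\Big|\le\zeta(\tau):=2^{B+1}B\,\tau^{q/2-1}/\gamma.$$

**Proof:** Change the columns from $\mu_0$ to $\mu_1$ one at a time. Every row is $p$-biased in each intermediate distribution. When changing column $s$, expand
$$\prod_iF_i(y_i)=\sum_{A\subseteq[B]}\ \prod_{i\in A}\Delta_sF_i(y_i)\prod_{i\notin A}\mathbf E_sF_i(y_i).$$
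A term with $|A|\le2$ depends on at most two entries of column $s$, so its expectation does not change.

All factors lie in $[-1,1]$. A term with $|A|\ge3$ therefore has absolute value at most $\max_i|\Delta_sF_i(y_i)|^3\le\sum_i|\Delta_sF_i(y_i)|^q$. By (2), the expectation of this bound, both before and after the change, is
$$\sum_i\|T_\rho\Delta_sT_\rho f_i\|_q^q\le\sum_i\mathrm{Inf}_s(f_i)^{q/2}\le\tau^{q/2-1}\sum_i\mathrm{Inf}_s(f_i).$$
Sum twice this quantity over $A$ and $s$, and apply (1). □

### 3.3 Creating a Balanced Pair

**Lemma 10** *For each $B\ge3$ there is a balanced pair with rational probabilities and bias $p\le1/2$ such that $\mu_0(0^B)=0$ and $\mu_1(0^B)=1-2\eta_B$.*

**Proof:** Let $a=\lfloor(B+1)/2\rfloor$, so that $M=a(B+1-a)$. Let $p=1/(B+1-a)$. Note that $B\le M$ and $1/B\le p\le1/2$.

- Under $\mu_1$, output a uniform string of weight $a$ with probability $B/M$, and output $0^B$ otherwise.
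- Under $\mu_0$, output $1^B$ with probability $(pB-1)/(B-1)$, and output a uniform string of weight 1 otherwise.

The Hamming weight $X$ satisfies $\mathbf E[X]=pB$ and $\mathbf E[X(B+1-X)]=B$ under both distributions. Thus its first two moments agree. Both distributions are invariant under permutations of the coordinates. Hence each bit has mean $\mathbf E[X]/B=p$, and any two bits are both 1 with probability $\mathbf E[X(X-1)]/(B(B-1))$. □

For $B=3$ these are the uniform distributions on strings of even and of odd weight, familiar from Håstad's test [13].

### 3.4 Main Reduction

**Theorem 11** *For all $B\ge3$, $k\ge1$ and $\epsilon\in(0,1)$ there is a $\delta>0$ for which the following holds. For each fixed $R$, a unique game on $[R]$ can be transformed in polynomial time into an explicit distribution on examples of width $B$ such that:*

1. *If the game has value at least $1-\delta$, some monotone monomial has error at most $\eta_B+\epsilon$.*
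2. *If the game has value at most $\delta$, every function of $k$ halfspaces has agreement rate at most $1/2+\epsilon$.*

**Proof:** Take the pair from Lemma 10 and a positive rational $\gamma\le\epsilon/(2B)$. The variables are indexed by $V\times\{0,1\}^R$. For a permutation $\pi$, let $z\circ\pi$ be the string whose $s$th bit is $z_{\pi(s)}$. An example $(x,b)$ is generated as follows.

1. Let $u\in U$ be the endpoint of a uniform edge. Choose independent uniform edges $e_1,\dots,e_B$ at $u$.
2. Choose a uniform bit $b$. Draw a $B\times R$ matrix $Y$ with independent columns from $\mu_b$, and call its rows $y_1,\dots,y_B$.
3. Obtain $z_i$ from $y_i$ by replacing each bit, independently with probability $\gamma$, by a fresh bit of mean $p$.
4. Put $\xi_i=(v(e_i),z_i\circ\pi_{e_i})$, and let $x$ be the point with $Z(x)=\{\xi_1,\dots,\xi_B\}$.

Since $B$ and $R$ are constants, all outcomes and their probabilities can be listed in polynomial time.

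**Claim 12** *If the game has value at least $1-\delta$, some $t_I$ has error at most $\eta_B+B\delta+B\gamma$.*

**Proof:** Let $\sigma$ be an optimal labeling and $I=\{(v,z):z_{\sigma(v)}=1\}$. Each $e_i$ is uniform on $E$. So, except with probability $B\delta+B\gamma$, all the $e_i$ are satisfied and step 3 leaves column $\sigma(u)$ unchanged. In that event $t_I(x)=1$ exactly when this column of $Y$ is zero. The latter rule never errs when $b=0$, and errs with probability $2\eta_B$ when $b=1$. □

Now suppose that the value is at most $\delta$. Fix a hypothesis $h=\Phi(h_1,\dots,h_k)$, where the halfspace $h_j$ has weights $w_j$ and threshold $\theta_j$. Let $H$ be the result of applying $\Phi$ to the $k$ conditions
$$\sum_{i=1}^Bw_j(\xi_i)\ge\theta_j.\tag{3}$$
Then $H=h(x)$ whenever the $\xi_i$ are distinct. Given all other choices, the noise in $z_i$ produces any specified string with probability at most $(1-\gamma p)^R$. Therefore
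$$\Pr[H\ne h(x)]\le B^2(1-\gamma p)^{1/\delta}.\tag{4}$$

We first reduce the weights to a bounded number of values. Fix $u$. Conditioned on $u$, the distribution of $\xi_i$ depends on neither $i$ nor $b$. For each $j$, apply Lemma 7 with a parameter $L$ to the conditional distribution of $w_j(\xi_1)$, and choose a representative in every cell. Define $H_u$ like $H$, with each weight in (3) replaced by the representative of its cell.

**Claim 13** *For every $u$ and $b$, $\Pr[H_u\ne H\mid u,b]\le kB\,L^{-(1/2-1/q)}$.*

**Proof:** Fix $j$ and replace the summands in (3) one at a time. At step $i$, let $\theta'$ be $\theta_j$ minus the current sum of the other summands. The condition can change only if $\theta'$ lies between $w_j(\xi_i)$ and its representative, and these two numbers differ. In that case $w_j(\xi_i)$ lies in the cell containing $\theta'$, and this cell is not a single point.

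For each cell $J$ that is not a single point, let
$$g_J(z)=\Pr_{e\ni u}\big[w_j(v(e),z\circ\pi_e)\in J\big].$$
We have $0\le g_J\le1$, $\mathbf E g_J\le1/L$ and $\sum_J\mathbf E g_J\le1$.

Condition on $Y$ and on all $\xi_{i'}$ with $i'\ne i$. This fixes $\theta'$, while $e_i$ and the noise in $z_i$ remain fresh. The conditional probability of a change is thus at most $\max_JT_{1-\gamma}g_J(y_i)$. The row $y_i$ is $p$-biased, so (2) bounds the expectation of this maximum by
$$\Big(\sum_J\|T_{1-\gamma}g_J\|_2^2\Big)^{1/2}\le\Big(\sum_J(\mathbf Eg_J)^{2-2/q}\Big)^{1/2}\le L^{-(1/2-1/q)}.$$
Now sum over $i$ and $j$. □

Write $w=(w_1,\dots,w_k)$. A *box* is a product of $k$ intervals. For a box $Q$ define
$$g_{v,Q}(z)=\mathbf 1[w(v,z)\in Q],\qquad f_{u,Q}(z)=\mathbf E_{e\ni u}\,g_{v(e),Q}(z\circ\pi_e).$$
The cells above depend on $u$, but the label of a vertex $v$ must not. We therefore collect the influential coordinates of all boxes at once:
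$$\Lambda_v=\{s:\ \mathrm{Inf}_s(g_{v,Q})\ge\tau/2\text{ for some box }Q\}.$$

**Claim 14** *We have $|\Lambda_v|\le N_0$ for a constant $N_0=N_0(k,\tau,\gamma)$.*

**Proof:** Apply Lemma 7 with $L'=\lceil16k/\tau\rceil$ to each $w_j(v,z)$, where $z$ is $p$-biased. Given $Q$, shrink each of its sides to the union of the cells contained in that side. Call the resulting box $Q'$. Each side of $Q'$ is a possibly empty run of consecutive cells, so there are at most $(2L'+1)^{2k}$ possible boxes $Q'$.

The part removed from a side lies in at most two cells, neither of which is a single point. Hence
$$\|g_{v,Q}-g_{v,Q'}\|_2^2\le2k/L'\le\tau/8.$$
If $\mathrm{Inf}_s(g_{v,Q})\ge\tau/2$, the triangle inequality gives $\mathrm{Inf}_s(g_{v,Q'})\ge(\sqrt{\tau/2}-\sqrt{\tau/8})^2=\tau/8$. By (1), each $Q'$ has at most $8/(\tau\gamma)$ such coordinates. □

Call $u$ *influential* if $\mathrm{Inf}_s(f_{u,Q})>\tau$ for some coordinate $s$ and box $Q$.

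**Claim 15** *The vertex $u$ chosen in step 1 is influential with probability at most $2N_0\delta/\tau$.*

**Proof:** Label each influential $u$ by such an $s$. Label each $v$ by a uniform element of $\Lambda_v$ if this set is nonempty, and choose all other labels arbitrarily. For an influential $u$, convexity gives
$$\mathbf E_{e\ni u}\,\mathrm{Inf}_{\pi_e^{-1}(s)}(g_{v(e),Q})>\tau.$$
Influences are at most 1, so at least a $\tau/2$ fraction of the edges at $u$ have $\pi_e^{-1}(s)\in\Lambda_{v(e)}$. Each of these is satisfied with probability at least $1/N_0$. Thus $\Pr[u\text{ is influential}]\cdot\tau/(2N_0)\le\delta$. □

Consider a vertex $u$ that is not influential. The cells chosen for $u$ divide $\mathbb R^k$ into at most $(2L+1)^k$ boxes. The value of $H_u$ is determined by which of these boxes contain $w(\xi_1),\dots,w(\xi_B)$. The $\xi_i$ are independent given $u$ and $Y$, so
$$\Pr[w(\xi_i)\in Q_i\text{ for all }i\mid u,b]=\mathbf E^b\prod_iT_{1-\gamma}f_{u,Q_i}(y_i).$$
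By Lemma 9 this probability changes by at most $\zeta(\tau)$ when $b$ is flipped. Consequently
$$\Pr[H_u=b\mid u]\le\tfrac12+(2L+1)^{kB}\zeta(\tau).\tag{5}$$

It remains to choose the parameters, in this order.

- Choose $L$ so that the bound in Claim 13 is at most $\epsilon/4$.
- Choose $\tau$ so that the last term in (5) is at most $\epsilon/4$.
- Choose $\delta<\epsilon/(2B)$ so that the bounds in (4) and Claim 15 are each at most $\epsilon/4$.

None of these choices depends on $R$ or $h$. Adding the four terms gives $\Pr[h(x)=b]\le1/2+\epsilon$, and Claim 12 gives the first assertion. □

To obtain Theorem 2, combine Theorems 8 and 11 with $\epsilon/2$ in place of $\epsilon$. Round the probabilities to multiples of a small inverse polynomial. This gives a sample of polynomial size and changes every agreement rate by at most $\epsilon/2$. The lower bound on agreement in case 2 follows by negating the hypothesis.

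### 3.5 A Subconstant Second-Order Term

We use the following proof system. An *accepting view* for a random string is an assignment to the queried positions that makes the verifier accept.

**Theorem 16 ([7, Theorem 5.1])** *Satisfiability of circuits of size $d$ has a PCP verifier with $O(\log d)$ random bits, $\ell=O(\log\log d)$ nonadaptive queries, an alphabet $\Sigma$ of size at most $\mathrm{poly}(d)$, perfect completeness, and soundness error $s=d^{-1/(\log\log d)^{O(1)}}$. In an accepting view, the answer to the first query efficiently determines the other answers.*

In particular, all accepting views can be listed in polynomial time.

**Theorem 17 (same as 4)** *For some constant $c$, Mon-MA and MMon-MA are NP-hard to approximate within $2-N^{-1/(\log\log N)^c}$ under a deterministic reduction.*

**Proof:** Let $[m]$ be the set of random strings, and let $j(r,i)$ be the $i$th position queried on $r$. Let $\epsilon$ be the smallest power of $1/2$ with $\epsilon^{7\ell}\ge s$. For large $d$ we have $\epsilon\le1/2$ and $\epsilon\le d^{-1/(\log\log d)^{O(1)}}$.

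Create a variable $(r,a)$ for every $r$ and every accepting view $a$ for $r$. Let $\Omega=[m]\times[\ell]\times\Sigma$. A variable $(r',a)$ *touches* $(r,i,\sigma)\in\Omega$ if $a$ assigns $\sigma$ to position $j(r,i)$.

Let $p$ be a power of $1/2$ with $\epsilon/2<pm\ell\le\epsilon$. Choose $Y\subseteq\Omega$ by including elements pairwise independently with probability $p$. Affine functions over a field of characteristic two give a uniform sample space of polynomial size for this choice. Independently, choose a uniform $r\in[m]$. Define
$$Z(x^+)=\{\text{variables touching an element of }Y\},\qquad Z(x^-)=Z(x^+)\cup\{(r,a):a\text{ accepting for }r\}.$$
The sample lists $(x^+,1)$ and $(x^-,0)$ for every outcome of these choices.

Suppose that the circuit is satisfiable, and let $I$ consist of the views of a correct proof. Then $t_I(x^-)=0$ always. The set $I$ touches exactly $m\ell$ elements of $\Omega$, so $t_I(x^+)=0$ with probability at most $\epsilon$. The agreement rate is at least $1-\epsilon/2$.

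Suppose that the circuit is unsatisfiable. Let $t$ be any monomial and let $I$ be its set of unnegated variables. Let $\beta$ be the fraction of strings $r$ for which $I$ contains some $(r,a)$. Since $Z(x^+)\subseteq Z(x^-)$, the event that $t(x^+)=1$ and $t(x^-)=0$ requires $I$ to miss $Z(x^+)$ and to contain some $(r,a)$. These two conditions are independent, so
$$2\,\mathtt{AgreeR}(t,S)-1=\mathbf E[t(x^+)-t(x^-)]\le\beta\cdot\Pr[I\cap Z(x^+)=\emptyset].\tag{6}$$

Let $A_j$ be the set of symbols assigned to position $j$ by members of $I$, and put $L=\mathbf E_{r,i}|A_{j(r,i)}|$. Then $I$ touches $m\ell L$ elements of $\Omega$. If $L\ge2/\epsilon^2$, Chebyshev's inequality bounds the probability in (6) by $1/(pm\ell L)\le\epsilon$.

Otherwise, Markov's inequality shows that all but an $\epsilon/2$ fraction of strings $r$ satisfy $\mathbf E_i|A_{j(r,i)}|\le4/\epsilon^3\le\epsilon^{-5}$. For those strings $\prod_i|A_{j(r,i)}|\le\epsilon^{-5\ell}$, by the inequality of arithmetic and geometric means. Form a proof by choosing an independent uniform symbol from each nonempty $A_j$. Its expected acceptance probability is at least $(\beta-\epsilon/2)\epsilon^{5\ell}$ and at most $s\le\epsilon^{7\ell}$. Hence $\beta\le\epsilon$.

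In both cases the agreement rate is at most $(1+\epsilon)/2$. The gap is $(2-\epsilon)/(1+\epsilon)>2-3\epsilon$. Since $N\le\mathrm{poly}(d)$, the theorem follows. □

## 4 Matching Algorithms

Both algorithms solve a semidefinite program in which all vectors have norm at most 1. As usual, we omit the arbitrarily small numerical error of the solver. We bound the expected error of the output. Repeating the rounding and keeping the best result gives the same bound with high probability, up to an arbitrarily small additive constant.

### 4.1 Finding a Monomial

We need three facts about a centered Gaussian vector $(G_1,\dots,G_m)$ whose coordinates have variance at most $\sigma^2$.

- For $t>0$, $\Pr[G_i\ge t]\le e^{-t^2/(2\sigma^2)}$.
- For $t>0$, $\Pr[\max_iG_i\le\mathbf E\max_iG_i-t]\le e^{-t^2/(2\sigma^2)}$ [5, Chapter 5].
- If $\mathbf E(G_i-G_j)^2\ge2a^2$ for all $i\ne j$, then $\mathbf E\max_iG_i\ge(1-o_m(1))\,a\sqrt{2\ln m}$. This is the Sudakov–Fernique comparison with independent Gaussians [24, Chapter 7].

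**Theorem 18** *For every $\lambda>0$ and every sufficiently large constant $B$, a randomized polynomial-time algorithm finds, on samples of width $B$, a monomial with error at most $(1+\lambda)B\eta/4+\lambda$. Here $\eta$ is the least error of a monomial. The same holds with monotone monomials throughout.*

**Proof:** By Remark 6 it suffices to compete with the monomials $t_I$. The program has a vector $v_i$ for each variable. Each example, with zero set $C$, has its own auxiliary vectors and a cost $e$.

- A positive example has a vector $c$ with $\langle v_i,c\rangle=\|v_i\|^2$ for all $i\in C$. Its cost is $e=\|c\|^2$.
- A negative example has pairwise orthogonal vectors $r_i$, $i\in C$, with $\langle v_i,r_i\rangle=\|r_i\|^2$. Its cost is $e=1-\sum_i\|r_i\|^2$, which is required to be nonnegative.

We minimize the average cost.

To see that this is a relaxation, fix $I$ and a unit vector $\omega$. Put $v_i=\omega$ for $i\in I$. If $C$ meets $I$, put $c=\omega$ for a positive example, or $r_i=\omega$ for one $i\in C\cap I$ for a negative example. Set all other vectors to zero. The average cost is then the error of $t_I$.

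Fix $\delta\in(0,1/10)$ and put $\Theta=\sqrt{2\ln B/B}$. Solve the program, draw a standard Gaussian vector $g$, and output $t_I$ for
$$I=\{i:\ \|v_i\|^2>4/B\ \text{ or }\ \langle g,v_i\rangle\ge(1-5\delta)\Theta\}.$$
We show that, for $B$ large in terms of $\delta$, every example of cost $e\le4(1-7\delta)^2/B$ is misclassified with probability at most $\delta$.

*Positive examples.* For $i\in C$ the constraint gives $\|v_i\|^2\le\|c\|^2\le4/B$ and
$$\|v_i-c/2\|=\|c\|/2\le(1-7\delta)/\sqrt B.$$
For $I$ to meet $C$, we need $\langle g,c/2\rangle\ge\delta\Theta$, or $\langle g,v_i-c/2\rangle\ge(1-6\delta)\Theta$ for some $i\in C$. The probability of this is at most
$$B^{-\delta^2}+B\cdot B^{-(1-6\delta)^2/(1-7\delta)^2}\le B^{-\delta^2}+B^{-2\delta}\le\delta.$$

*Negative examples.* We may assume that $\|v_i\|^2\le4/B$ for all $i\in C$, since otherwise $I$ meets $C$. Then also $\|r_i\|^2\le4/B$.

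Call $i\in C$ *heavy* if $\|r_i\|^2\ge(1-2\delta)/B$. For large $B$ we have $\sum_i\|r_i\|^2\ge1-\delta$. Indices that are not heavy contribute at most $1-2\delta$, so there are at least $\delta B/4$ heavy indices. For these put $\hat r_i=r_i/\|r_i\|$.

Draw an arc from a heavy $j$ to a heavy $i\ne j$ if $|\langle v_j,\hat r_i\rangle|>\delta/\sqrt B$. The $\hat r_i$ are orthonormal, so every out-degree is at most $4/\delta^2$. By Turán's theorem there is a set $A$ of heavy indices that spans no arc and has size
$$|A|\ge\frac{\delta B/4}{1+8/\delta^2}\ge\frac{\delta^3B}{36}.$$

For distinct $i,j\in A$,
$$\langle v_i-v_j,\hat r_i\rangle\ge\|r_i\|-\delta/\sqrt B\ge(1-3\delta)/\sqrt B,$$
and the same holds with $i$ and $j$ exchanged. Hence $\|v_i-v_j\|^2\ge2(1-3\delta)^2/B$. Since $\ln|A|=(1-o(1))\ln B$, the third Gaussian fact gives
$$\mathbf E\max_{i\in A}\langle g,v_i\rangle\ge(1-4\delta)\Theta$$
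for large $B$. By the second fact with $\sigma^2=4/B$, the maximum falls below $(1-5\delta)\Theta$ with probability at most $B^{-\delta^2/4}\le\delta$.

Markov's inequality bounds the fraction of examples of larger cost. The expected error is therefore at most $B\eta/(4(1-7\delta)^2)+\delta$. Choose $\delta$ small enough in terms of $\lambda$. □

### 4.2 Reaching the Threshold at Every Width

**Theorem 19 (same as 3)** *Fix $B\ge3$ and $\epsilon>0$. On samples of width $B$ whose best monomial has error $\eta$, a randomized polynomial-time algorithm finds a function of $k(B,\epsilon)$ halfspaces with error at most $\eta/(2\eta_B)+\epsilon$. If $\eta\le\eta_B-\epsilon$, it also finds a monomial $t$ with $|\mathtt{AgreeR}(t,S)-1/2|\ge\kappa(B,\epsilon)>0$.*

**Proof:** We first compete with the monomials $t_I$. For vectors $v_1,\dots,v_n$ define the score
$$s(x)=\frac1B\bigg((B+1)\sum_{i\in Z(x)}\|v_i\|^2-\Big\|\sum_{i\in Z(x)}v_i\Big\|^2\bigg).$$
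The loss is $\max\{s(x),0\}$ on a positive example and $\max\{1-s(x),0\}$ on a negative one. Minimizing the average loss is a semidefinite program.

Suppose that $v_i$ is a fixed unit vector for $i\in I$ and is zero otherwise. Then $s(x)=X(B+1-X)/B$, where $X=|I\cap Z(x)|$. This score is 0 when $t_I(x)=1$ and lies in $[1,M/B]$ otherwise. So the loss is zero where $t_I$ is correct and at most $M/B$ elsewhere. The optimum is at most $M/B=1/(2\eta_B)$ times the error of $t_I$.

Next we replace the optimal vectors by members of a fixed finite set. Draw independent standard Gaussian vectors $g_1,\dots,g_d$, and let $v_i'=d^{-1/2}(\langle g_l,v_i\rangle)_{l\le d}$. Then $\langle v_i',v_j'\rangle$ has mean $\langle v_i,v_j\rangle$ and variance at most $2/d$.

For any $\beta>0$, clipping and rounding to a grid gives a finitely valued function $\psi$ with $\mathbf E(\psi(G)-G)^2\le\beta^2$ for every centered Gaussian $G$ of variance at most 1. Put $\tilde v_i=d^{-1/2}(\psi(\langle g_l,v_i\rangle))_{l\le d}$. By the Cauchy–Schwarz inequality,
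$$\mathbf E\,|\langle\tilde v_i,\tilde v_j\rangle-\langle v_i,v_j\rangle|\le\sqrt{2/d}+2\beta+\beta^2.$$

Let $\tilde s$ be the score computed from the $\tilde v_i$. The score is a linear combination of inner products with total absolute coefficient at most $2B+1$. So suitable constants $d$ and $\beta$ give $\mathbf E|\tilde s(x)-s(x)|\le\epsilon/2$ for every example.

Choose $\theta$ uniformly in $(0,1)$, and predict 1 if $\tilde s(x)<\theta$. On each example, the probability of a mistake is at most the loss of $\tilde s$. The expected error is thus at most the optimum of the program plus $\epsilon/2$.

The $\tilde v_i$ lie in a set of constant size $K$. Number its elements $0,\dots,K-1$, and let $\chi(i)$ be the number of $\tilde v_i$. Put
$$w_i=(B+1)^{\chi(i)},\qquad W(x)=\sum_{i\in Z(x)}w_i,\qquad D=(B+1)^K.$$
On the sample, $0\le W(x)<D$, and the digits of $W(x)$ in base $B+1$ count the vectors of each kind in $Z(x)$. Hence the prediction is a Boolean function $P(W(x))$. It is determined by the $D$ halfspaces $W(x)\ge l$, $0\le l<D$.

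Applying Remark 6 gives a hypothesis $h=m_J\cdot P(W)$ that competes with all monomials and uses one more halfspace. (The constants also have this form.) This proves the first assertion.

Now let $\eta\le\eta_B-\epsilon$. Since $2\eta_B\le3/4$, the agreement rate of $h$ is at least $1/2+\epsilon/3$. A Vandermonde matrix is invertible, so we can write
$$P(W)=\sum_{l=1}^D\alpha_l\,(l/D)^W\qquad(0\le W<D),$$
where $\sum_l|\alpha_l|\le A$ for a constant $A=A(D)$.

Let $I_l$ contain each $i$ independently with probability $1-(l/D)^{w_i}$. Then $\mathbf E\,t_{I_l}(x)=(l/D)^{W(x)}$. Thus, on the sample, $h$ is an affine combination of the constant 0 and the functions $\mathbf E[m_J\wedge t_{I_l}]$, with total absolute coefficient at most $1+2A$.

The agreement rate $\Pr[b=0]+\mathbf E[(2b-1)h(x)]$ is an affine function of $h$. So either the constant 0, or one of these random monomials in expectation, has agreement rate at distance at least $\kappa=\epsilon/(3+6A)$ from $1/2$. All these expectations can be computed, also after fixing some of the choices in $I_l$. The method of conditional expectations finds the required monomial. □

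### 4.3 Results and Applications

**Theorem 20 (same as 1)** *At width $B\ge3$, Mon-MA and MMon-MA are NP-hard to approximate within $2-4/B$. For every $\lambda>0$ and all large $B$, they have randomized polynomial-time $(2-(4-\lambda)/B)$-approximations.*

**Proof:** Theorem 2 gives the gap $(1-\eta_B-\epsilon)/(1/2+\epsilon)$. Since $2\eta_B\le4/(B+2)<4/B$, this exceeds $2-4/B$ for small $\epsilon$.

For the algorithm, assume $\lambda\le1$. Apply Theorem 18 with $\lambda/32$, and return the best of its output and the two constants. Let $\eta$ be the optimal error.

If $\eta\ge(2-\lambda/2)/B$, a constant achieves the factor $2(1-\eta)\le2-(4-\lambda)/B$. Otherwise the output has error at most
$$(1+\lambda/32)(1/2-\lambda/8)+\lambda/32\le1/2-\lambda/16.$$
The factor is then at most $2/(1+\lambda/8)$, which is below $2-4/B$ for large $B$. □

The reduction also determines the achievable disagreement at every smaller constant noise rate.

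**Corollary 21** *Fix $B\ge3$, $k\ge1$, $\epsilon>0$ and a rational $\eta\in(0,\eta_B]$. For samples of width $B$, it is NP-hard to distinguish the case in which a monotone monomial has error at most $\eta+\epsilon$ from the case in which every function of $k$ halfspaces has error at least $\eta/(2\eta_B)-\epsilon$.*

**Proof:** Add a new variable, equal to 1 in all examples of Theorem 2. Give these examples total weight $\eta/\eta_B$. Put the remaining weight on one positive example whose only zero is the new variable. The monomial of Claim 12 is correct on this example. In the other case, every hypothesis has error at least $(\eta/\eta_B)(1/2-\epsilon)$. □

By Theorems 2 and 3 and this corollary, unless $\mathsf{NP}=\mathsf{RP}$, the best error that can be guaranteed efficiently with functions of constantly many halfspaces is
$$\min\{1/2,\ (M/B)\,\eta\},$$
up to an arbitrarily small additive constant. By Theorem 18, monomials approach the same curve as $B$ grows.

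## 5 Discussion and Further Work

For each $B\ge3$, the threshold $\eta_B$ is exact for every hypothesis class that contains monomials and their negations and consists of functions of constantly many halfspaces. If negating the monomial is not allowed, Theorems 2 and 18 locate the threshold only between $(1-o(1))\eta_B$ and $\eta_B$. Its value for a given $B$ remains open, as does the exact approximation factor of MAX-$B$-MSAT.

For unrestricted width, Theorem 4 does not reach NP-hardness within $2-N^{-c}$. The reduction of Section 3.5 would give that bound from a PCP with logarithmic randomness, constantly many queries, a polynomial-size alphabet and polynomially small soundness error. The existence of such a PCP is the extreme case of the sliding scale conjecture (see [7]).
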